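# A Dimension Law for Automata Learned from Neural Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many states a probabilistic deterministic finite automaton (PDFA) needs to agree with a neural language model modulo an equivalence on next-symbol distributions, such as top-$r$, ranking or quantization. For a broad class of linear state-space models, and almost all weights at which near-ties have positive density, the induced congruence merges no two strings, and error $\varepsilon$ costs $\varepsilon^{-\gamma+o(1)}$ states. The exponent is an explicit function of the recurrent spectrum and does not depend on the equivalence. With enough slowly decaying modes, it is the Lyapunov dimension of the network minus one. A black-box learner attains it. When $\gamma>1$, the known tree-based learner runs forever with probability tending to one. Polynomial upper and lower bounds are also proved for nonlinear networks.

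**Keywords:** MAT-PAC active learning. Neural language models. PDFA. State complexity.

## 1. Introduction

Our subject is the size of the automata through which neural language models are to be verified. Extraction helps only if a faithful automaton of manageable size exists, so one would like to know which properties of a network determine that size, and how much abstraction can reduce it.

Weiss et al. (2019) extract PDFA by comparing next-symbol distributions up to a tolerance. Mayr et al. (2023) let the user choose an equivalence $\mathcal S$ on distributions. It induces a congruence $\equiv_{\mathcal S}$ on strings, and their tree-based algorithm learns the quotient whenever it is finite. Their experiments suggest that a coarse $\mathcal S$ can sometimes overcome state explosion. They leave open which networks have finite quotients, and what approximation costs for the others.

We answer these questions for networks with fading memory. The contributions are threefold: 1) a learner that needs no regularity assumption and returns a PDFA of size polynomial in $1/\varepsilon$ (Sec. 3); 2) lower bounds against all PDFA, which match the learner's exponent for state-space networks and show that $\equiv_{\mathcal S}$ is equality (Sec. 4); 3) a proof that the tree-based algorithm fails to terminate when this exponent exceeds one (Sec. 4.5). The theorems are stated in Sec. 2, and earlier work is discussed in Sec. 5.

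## 2. Language models

Let $\Sigma$ be an alphabet with $q\ge2$ symbols, $\lambda$ the empty string, and $\Sigma_{\$}$ the alphabet extended with a terminal symbol. A *language model* $\mathcal L$ maps each $u\in\Sigma^*$ to a distribution on $\Sigma_{\$}$. A PDFA is a deterministic finite automaton with such a distribution at each state. Following Mayr et al. (2023), an equivalence $=_{\mathcal S}$ on distributions induces

$$u\equiv_{\mathcal S}u'\iff\forall w\in\Sigma^*.\ \mathcal L(uw)=_{\mathcal S}\mathcal L(u'w),$$

and $\mathcal L$ is *$\mathcal S$-regular* if $\equiv_{\mathcal S}$ has finitely many classes.

The *error* of a PDFA $A$ under a distribution $\mathcal D$ on $\Sigma^*$ is $\mathcal D\{u:A(u)\neq_{\mathcal S}\mathcal L(u)\}$. Fix a distribution $\mathcal U$ that picks length $\ell$ with probability $e^{-o(\ell)}$, for instance proportional to $(\ell+1)^{-3}$, and then picks a uniform string of that length. Let $N(\varepsilon)$ be the least number of states of a PDFA with error at most $\varepsilon$ under $\mathcal U$.

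We write $\lesssim$ for inequality up to a constant depending only on objects held fixed. "Almost every" refers to Lebesgue measure.

### 2.1. Networks and equivalences

A *network* is a map $h:\Sigma^*\to\mathbb R^d$. With an *output layer* $(C,\beta)$ it defines logits $z(u)=Ch(u)+\beta$ and the model $\mathcal L(u)=\mathrm{softmax}\,z(u)$. All our networks are *stable* with some rate $a\in(0,1)$:

$$|h(uw)-h(u'w)|\lesssim a^{|w|}\qquad\text{for all }u,u',w.$$

This includes all recurrent networks with contractive updates. Put $D=\log q/\log(1/a)$. By stability, $h$ and $z$ extend continuously to the space $\Omega$ of left-infinite strings, which carries the uniform product measure $P$.

A stable network is *persistent* if, for some $\omega>1/q$, distinct strings whose longest common suffix has length $n$ satisfy $|h(u)-h(u')|\gtrsim\omega^n$.

For example, let $h(\lambda)=0$ and $h(u\sigma)=\tanh(Mh(u)+b_\sigma)$, with orthonormal $b_\sigma$ and the singular values of $M$ in $[1/4,1/3]$. Pre-activations have norm between $1/2$ and $3/2$, and those of different last symbols are at least $\sqrt2-1$ apart. Since $\tanh'>0.18$ on $[-3/2,3/2]$, we may take $\omega=0.045$. For $q\ge23$, this Elman network and all nearby ones are persistent.

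Call $\mathcal S$ *polyhedral* if the class of a positive distribution is determined by the signs of finitely many linear forms $L_1,\dots,L_J$. We may assume that no two are proportional and that each has coefficients of both signs. Quantization, $\mathit{top}_r$, $\mathit{rank}_r$ and the TATA-box equivalence of Mayr et al. (2023) are all polyhedral. Splitting the coefficients into positive and negative parts, define

$$G_i(z)=\log\frac{\sum_\sigma L_{i,\sigma}^+e^{z_\sigma}}{\sum_\sigma L_{i,\sigma}^-e^{z_\sigma}},\qquad \mathrm{gap}(z)=\min_i|G_i(z)|.$$

The function $G_i$ has the sign of $L_i(\mathrm{softmax}\,z)$, and its first and second derivatives are bounded. Measure logits by the seminorm $\|z\|=\max_\sigma z_\sigma-\min_\sigma z_\sigma$, and let $e_i$ be the indicator vector of the positive coefficients of $L_i$. Then

$$|G_i(z)-G_i(z')|\le\|z-z'\|,\qquad G_i(z+te_i)=G_i(z)+t. \tag{1}$$

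Consequently, for $\beta$ uniform in a fixed box,

$$\Pr_\beta[\mathrm{gap}(z(u))\le t]\lesssim t\qquad\text{uniformly in }u. \tag{2}$$

In particular, for almost every $\beta$, all finite strings have positive gap.

We call logit vectors equivalent when their softmax distributions are. A vector is *$t$-ambiguous* if two inequivalent vectors of positive gap lie within distance $t$ of it. We say that $\mathcal S$ *cuts* $\mathcal L$ if

$$\limsup_{t\to0}\ t^{-1}P\{x\in\Omega: z(x)\text{ is }t\text{-ambiguous}\}>0.$$

For $\mathit{top}_1$, this means that the margin between the two best symbols has positive upper density at zero. Some such condition is needed, since a large bias can make the prediction constant.

### 2.2. State-space networks

Fix a width $m\ge1$ and pad strings on the left with a blank symbol. The *window* $g_l(u)$ is the block of $m$ symbols ending $l$ positions before the end of $u$. A *state-space network* has a matrix $M\in\mathbb R^{d\times d}$ and an embedding $b_g\in\mathbb R^d$ for each window that is not entirely blank:

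$$h(\lambda)=0,\qquad h(u\sigma)=Mh(u)+b_{g_0(u\sigma)}.$$

The case $m=1$ is the usual linear recurrent network. We assume that $d\ge2$ and that $M$ has distinct complex eigenvalues with $1>a=|\alpha_1|\ge\dots\ge|\alpha_d|>0$. If $u$ and $u'$ share their last $m$ symbols, then

$$h(uw)-h(u'w)=M^{|w|}(h(u)-h(u')), \tag{3}$$

so the network is stable with rate $a$. The pair $(M,m)$ is *admissible* if at least one of the following holds:

- **(A1)** $a<1/2$.
- **(A2)** $a+2a^{m/2}<1$.
- **(A3)** All eigenvalues have modulus $a$, and $d\ge j_0+\max(2,D)$, where $j_0=\lfloor2\log(1-\sqrt a)/\log a\rfloor$.

Condition (A2) admits every such $M$ once the window is wide enough. Condition (A3) admits wide scaled orthogonal matrices with $m=1$ and any $a<1$. Define

$$\chi_j=\log_q\frac1{|\alpha_j|},\qquad \gamma=\min_{t\ge0}\Big\{t+\sum_{j=1}^d\big(1-(1+t)\chi_j\big)^+\Big\}. \tag{4}$$

**Theorem 2.1 (State-space networks)** *Let $(M,m)$ be admissible and $\mathcal S$ polyhedral. For almost every $(b,C,\beta)$:*

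1. *If $qa<1$, then $\mathcal L$ is $\mathcal S$-regular.*
2. *If $qa>1$ and $\mathcal S$ cuts $\mathcal L$, then $\equiv_{\mathcal S}$ is equality on $\Sigma^*$, and*
$$N(\varepsilon)=\varepsilon^{-\gamma+o(1)}\qquad(\varepsilon\to0).$$
3. *If $qa>1$ and $\mathcal S$ is $\mathit{top}_r$ or $\mathit{rank}_r$, then either $\mathcal S$ cuts $\mathcal L$ or $\mathcal L$ is $\mathcal S$-regular.*

*When $qa>1$, case 2 occurs on a set of positive measure, unless all vectors of positive gap are equivalent.*

To interpret $\gamma$, let $j$ be the largest index with $\chi_1+\dots+\chi_j\le1$, and suppose that $j<d$ and $\chi_{j+1}\le1$. The convex function in (4) is then minimized at $1+t=1/\chi_{j+1}$, which gives

$$\gamma=\Big(j+\frac{1-\chi_1-\dots-\chi_j}{\chi_{j+1}}\Big)-1.$$

The term in parentheses is the *Lyapunov dimension*. For $m=1$ and $M$ of operator norm below $1/2$, it is the Hausdorff and box dimension of $h(\Omega)$ for almost every $b$ (Falconer (1988); Solomyak (1998)). Thus, compared with covering the hidden states at mesh $\varepsilon$, an equivalence that cuts the model saves exactly one dimension, however coarse it is. Tab. 1 gives an example.

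| $a$ | $1/64$ | $1/4$ | $1/2$ | $0.9$ |
|---|---|---|---|---|
| Dimension | $4/3$ | $4$ | $8$ | $\approx52.6$ |
| $\gamma$ | $1/3$ | $3$ | $7$ | $\approx51.6$ |

Table 1: Exponents for $q=256$, $d=128$, $m=1$ and $M/a$ orthogonal.

**Theorem 2.2 (Any architecture)** *Let $h$ be stable with rate $a$, and let $\mathcal S$ be polyhedral. For almost every output layer:*

1. *$N(\varepsilon)\le\varepsilon^{-(D-1)^+-o(1)}$, and $\mathcal L$ is $\mathcal S$-regular if $qa<1$.*
2. *If $h$ is persistent and $\mathcal S$ cuts $\mathcal L$, then $\equiv_{\mathcal S}$ is equality and $N(\varepsilon)\gtrsim\varepsilon^{-\gamma_0}$ for some $\gamma_0>0$.*

## 3. Learning language models

The learner has the two queries of Mayr et al. (2023). A membership query $\mathbf{MQ}(u)$ returns $\mathcal L(u)$, and hence $z(u)$ up to an irrelevant additive constant. The $k$-th equivalence query $\mathbf{EQ}$ tests the hypothesis on $\lceil\varepsilon^{-1}(k\ln2-\ln\delta)\rceil$ fresh samples from $\mathcal D$, and returns $\bot$ if it finds no error. The probability that a hypothesis with error above $\varepsilon$ is ever accepted is at most $\delta$ (Angluin (1987)).

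The learner does not see $h$. It is given the forms $L_i$ and constants $K,a$ such that $\|z(uw)-z(u'w)\|\le Ka^{|w|}$.

### 3.1. Multiscale PDFA learning

The hypothesis keeps a coarse summary of the past, and stores recent symbols exactly only when they may lead to a near-tie.

In round $k$, let $H=O(k)$ be the least integer $H\ge k$ with $Ka^H/(1-a)\le q^{-k}$. Define

$$u\approx u'\iff\|z(uw)-z(u'w)\|\le q^{-\min(|w|,k)}\ \text{ for all }w\text{ with }|w|\le H.$$

Let $\Pi_k$ be the largest size of a set of strings no two of which are related by $\approx$. Algorithm 1 first builds a *skeleton* $(Acc,\tau_0)$ with initial state $\lambda$ and at most $\Pi_k$ states. Transitions are processed in a fixed order, so the skeleton does not depend on $\beta$. Write $\hat u$ for the skeleton state reached by $u$, and put $t_j=(H+2)q^{-j}$.

**Algorithm 1** Multiscale learning algorithm.

```
Parameter: forms L_1, ..., L_J defining S; constants K, a
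Output   : PDFA
for k = 1, 2, ... do
    Acc ← {λ}
    while τ0(p,σ) is undefined for some p ∈ Acc, σ ∈ Σ do
        if no p' ∈ Acc has p' ≈ pσ then add pσ to Acc
        τ0(p,σ) ← first p' ∈ Acc with p' ≈ pσ
    end
    A_k ← refine(Acc, τ0)
    if EQ(A_k, S) = ⊥ then return A_k
end
```

**Proposition 3.1** *If $|w|=j\le k$, then $\|z(uw)-z(\hat uw)\|\le t_j$ for every $u$.*

**Proof** Let $u=\sigma_1\cdots\sigma_n$, and let $p_i$ be the skeleton state after $i$ symbols. The strings $p_i\sigma_{i+1}\cdots\sigma_nw$ lead from $uw$ to $\hat uw$. Consecutive ones arise from $p_{i-1}\sigma_i\approx p_i$ by appending a common suffix of length $j+n-i$. The total change is at most $\sum_{l=j}^Hq^{-\min(l,k)}+\sum_{l>H}Ka^l\le t_j$. □

Call $(p,w)$, with $p\in Acc$ and $|w|\le k$, *critical* if $\mathrm{gap}(z(pw))\le(q+1)t_{|w|}$. The procedure *refine* returns the following PDFA $A_k$.

- Its state set $Q$ consists of all $(p,\lambda)$, and all $(p,v)$ such that $v$ is a prefix of $w$ for some critical $(p,w)$.
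- The initial state is $(\lambda,\lambda)$, and state $(p,v)$ outputs $\mathcal L(pv)$.
- On $\sigma$, it moves from $(p,v)$ to $(\tau_0^*(p,v_1),v_2)$, where $v\sigma=v_1v_2$ and $v_2$ is longest such that this pair is in $Q$.

**Proposition 3.2 (Correctness)** *If $\mathrm{gap}(z(u))>t_k$, then $A_k(u)=_{\mathcal S}\mathcal L(u)$.*

**Proof** After reading $u$, the state is $(\hat u_1,u_2)$, where $u=u_1u_2$ and $u_2$ is longest such that this pair is in $Q$. This follows by induction, because $(p,v\sigma)\in Q$ implies $(p,v)\in Q$.

Let $g=\mathrm{gap}(z(u))$, let $j\le k$ be least with $g>t_j$, and put $j'=\min(j,|u|)$. If $j'\ge1$, then $g\le qt_j\le qt_{j'}$. By Prop. 3.1 and (1), the factorization of $u$ with a suffix of length $j'$ then gives a critical pair. So in all cases $|u_2|\ge j'$.

Either $u_2=u$ and the output is exact, or $|u_2|\ge j$ and the output logits are within $t_j<g$ of $z(u)$. In both cases every $G_i$ has the correct sign. □

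### 3.2. Size of the hypotheses

**Proposition 3.3** *For every $\mathcal D$ and $C$, and almost every $\beta$, the PDFA $A_k$ has $O(k^5\Pi_k)$ states and error $O(k^3q^{-k})$.*

**Proof** Draw $\beta$ from a box. By (2), the expected number of critical pairs is $\lesssim\sum_{j\le k}\Pi_kq^jt_j\lesssim k^2\Pi_k$. Hence $\mathbb E|Q|\lesssim k^3\Pi_k$. By (2) and Prop. 3.2, the expected error is $\lesssim kq^{-k}$. Apply Markov's inequality with a factor $k^2$, and then Borel–Cantelli. □

**Proposition 3.4** *Every stable network has $\Pi_k\lesssim q^{(D-1)^+k}$. Every state-space network has $\Pi_k\lesssim q^{\gamma k}$.*

**Proof** Strings sharing their last $n$ symbols are related by $\approx$ once $Ka^n\max(1,(qa)^k)\le1$. This holds for some $n=(D-1)^+k+O(1)$, and there are $O(q^n)$ strings of length at most $n$. The first claim follows.

For the second, use real coordinates adapted to the eigenspaces of $M$, with two coordinates for each conjugate pair. Fix a suffix of length $n\ge m$. By (3), the hidden vectors of strings with this suffix lie in a box with sides $O(|\alpha_j|^n)$. Divide it into cells whose $j$-th side is a small constant times $\min(1,(q|\alpha_j|)^{-k})$. For all $l\ge0$,

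$$|\alpha_j|^l\min(1,(q|\alpha_j|)^{-k})\le q^{-\min(l,k)},$$

so strings in the same cell are related by $\approx$. Therefore

$$\Pi_k\lesssim q^n\prod_j\max(1,q^k|\alpha_j|^{k+n}).$$

Take $n=\lceil tk\rceil+m$, with $t$ a minimizer in (4). □

**Corollary 3.1** *Fix $\mathcal D$, $C$ and $\delta$. For almost every $\beta$, Algorithm 1 terminates with probability one. With probability tending to one as $\varepsilon\to0$, it uses $\mathrm{poly}(1/\varepsilon)$ queries and real operations, and returns at most $\varepsilon^{-(D-1)^+-o(1)}$ states. For state-space networks it returns at most $\varepsilon^{-\gamma-o(1)}$ states.*

**Proof** By Prop. 3.3, $A_k$ is rejected with probability $O(k^4q^{-k}/\varepsilon)$. This tends to zero as $k$ grows, and it is already $o(1)$ for some $k=(1+o(1))\log_q(1/\varepsilon)$. Round $k$ costs $q^{O(k)}$ operations. The size bounds follow from Props. 3.3 and 3.4. □

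Props. 3.3 and 3.4 also give the upper bounds on $N(\varepsilon)$ in both theorems. The case $qa<1$ is simpler.

**Proposition 3.5** *If $qa<1$, then $\mathcal L$ is $\mathcal S$-regular for almost every $\beta$.*

**Proof** By (2), the probability that some $w\in\Sigma^n$ has $\mathrm{gap}(z(w))\le Ka^n$ is $O((qa)^n)$. Almost surely there is an $n$ with no such $w$. The class of $\mathcal L(u)$ then depends only on the last $n$ symbols of $u$. □

## 4. Lower bounds

We show that most strings have continuations ending extremely close to a class boundary, on both sides of it. These continuations turn class labels into precise measurements of the hidden vector.

Given a string $v$, call $u,u'$ *$k$-confused* if $\mathcal L(uwv)=_{\mathcal S}\mathcal L(u'wv)$ whenever $k\le|w|<k+d$.

**Proposition 4.1** *Fix $v$ and $\eta>0$. Let $U_k\subseteq\Sigma^{\ell_k}$, with $\ell_k=O(k)$ and $|U_k|\gtrsim q^{\ell_k}$. Let $\pi_k$ be the fraction of pairs in $U_k^2$ that are $k$-confused. Then $N(q^{-(1+\eta)k})\ge1/(4\pi_k)$ for large $k$.*

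**Proof** Each string $uwv$ with $u\in U_k$ and $k\le|w|<k+d$ has mass at least $q^{-\ell_k-k-o(k)}$. A PDFA with error at most $q^{-(1+\eta)k}$ is therefore wrong on $o(|U_k|)$ of them. For at least half of the $u\in U_k$, it is right on all these continuations. Two such strings that reach the same state are $k$-confused. With $n$ states, Cauchy–Schwarz gives at least $|U_k|^2/(4n)$ such pairs. □

### 4.1. Separation of hidden vectors

Let $(M,m)$ be admissible. Put $d'=d$ under (A1) or (A2), and $d'=d-j_0$ otherwise. Then $d'\ge2$. Truncating the sum in (4) at $d'$ does not change $\gamma$, since under (A3) both values are $(D-1)^+$.

For finite or left-infinite $u$, we have $h(u)=\sum_gF_{u,g}(M)b_g$, where $F_{u,g}(t)=\sum_{l:\,g_l(u)=g}t^l$.

**Proposition 4.2** *Let $u\ne u'$ have a longest common suffix of length $n\ge m$. For some window $g$, the series $F=F_{u,g}-F_{u',g}$ satisfies $|F(\alpha_j)|\gtrsim|\alpha_j|^n$ for at least $d'$ indices $j$. Hence, for embeddings drawn independently and uniformly from a fixed ball, and all $k\ge0$ and $t>0$,*

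$$\Pr_b\big[|M^k(h(u)-h(u'))|\le t\big]\lesssim\prod_{j\le d'}\min\big(1,t|\alpha_j|^{-k-n}\big). \tag{5}$$

**Proof** The windows first differ at offset $l_0=n-m+1$, where they are $\sigma y$ and $\sigma'y$ with $\sigma\ne\sigma'$. Let $g$ be either one, provided it is not entirely blank. Then $F(t)=\pm t^{l_0}f(t)$, where $f(0)=1$ and all coefficients of $f$ are in $\{-1,0,1\}$.

Under (A1), $|f(t)|\ge1-a/(1-a)>0$ for $|t|\le a$.

Under (A2) we may assume $m\ge2$, since otherwise (A1) holds. Suppose that $\sigma y$ and $\sigma'y$ have periods $l,l'\le m/2$. A word of length at least $l+l'-1$ with periods $l$ and $l'$ has period $\gcd(l,l')$ (Fine and Wilf (1965)). Applied to $y$, this gives $\sigma=y_l=y_{l'}=\sigma'$, a contradiction. So we can choose $g$ with no period at most $m/2$. Its occurrences in any one string are more than $m/2$ apart. For $|t|\le a$ it follows that

$$|f(t)|\ge1-\frac{a^{m/2}+a}{1-a^{m/2}}>0.$$

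Under (A3), note that $|f|\le1/(1-\sqrt a)$ on the circle $|t|=\sqrt a$. By Jensen's formula, $f$ has at most $j_0$ zeros in $|t|\le a$. Thus the $(j_0+1)$-th smallest of the numbers $|f(\alpha_j)|$ is positive. It depends continuously on the coefficient sequence, which ranges over a compact set, so it is uniformly bounded below.

For (5), condition on all embeddings except $b_g$. The event confines each eigen-coordinate of $b_g$ with $|F(\alpha_j)|\gtrsim|\alpha_j|^n$ to an interval of radius $O(t|\alpha_j|^{-k-n})$, or to such a disc for a conjugate pair. When $d'<d$ all moduli are equal, so it does not matter which indices these are. □

A network has *finite energy* if there is $s>1$ such that, for each fixed and sufficiently long $v$,

$$\sup_u\ q^{-2k}\sum_{w\ne w'\in\Sigma^k}|h(uwv)-h(uw'v)|^{-s}=O(k^2). \tag{6}$$

**Proposition 4.3** *Persistent networks have finite energy. So do admissible state-space networks with $qa>1$, for almost every $b$.*

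**Proof** At most a fraction $q^{-n}$ of the pairs $w,w'$ have a longest common suffix of length $n$. For a persistent network it thus suffices to choose $s>1$ with $q\omega^s>1$.

For a state-space network, choose $s\in(1,2)$ with $q|\alpha_1||\alpha_2|^{s-1}>1$. Take $k=0$ in (5), keep the first two factors, and integrate against $t^{-s-1}dt$, splitting at $t=|\alpha_2|^n$. This gives

$$\mathbb E_b|h(u)-h(u')|^{-s}\lesssim(|\alpha_1||\alpha_2|^{s-1})^{-n}.$$

For $|v|\ge m$, the average in (6) therefore has bounded expectation. It depends on $u$ only through the window $g_0(u)$, so the supremum has bounded expectation too. Markov's inequality and Borel–Cantelli finish the proof. □

### 4.2. Continuations near a boundary

In this subsection $h$ has finite energy. Fix $i$ and a *base* $(C_0,\beta_0)$, and consider the output layers

$$C=C_0+e_ic^{\mathsf T},\qquad\beta=\beta_0-\theta e_i,$$

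where $c\in\mathbb R^d$ is standard Gaussian and $\theta\in\mathbb R$. By (1),

$$G_i(z(u))=X(h(u))-\theta,\qquad\text{where }X(y)=G_i(C_0y+\beta_0)+c\cdot y.$$

By Fubini's theorem, a Borel property that holds for almost every base and almost every $(c,\theta)$ holds for almost every output layer.

Fix a sufficiently long $v$ and $\eta\in(0,1)$, and put $r_k=q^{-(1-\eta)k}$. For $T\subseteq\Sigma^k$, define the following functions of the output layer:

$$\varphi_{i,v}=\limsup_{t\to0}\frac{P\{x:|G_i(z(xv))|\le t\}}{2t},\qquad
\psi^\pm_{u,T}=\frac{\#\{w\in T:0<\pm G_i(z(uwv))<r_k\}}{r_kq^k}.$$

**Proposition 4.4** *For almost every $c$, the function $\theta\mapsto\varphi_{i,v}$ is a density of the law of $X(h(xv))$ under $P$. Moreover, there is $\mu>0$ such that, uniformly in $u$ and $T\subseteq\Sigma^k$,*

$$\mathbb E_c\int|\psi^\pm_{u,\Sigma^k}-\varphi_{i,v}|^2d\theta\lesssim q^{-\mu k},\qquad
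\mathbb E_c\int|\psi^+_{u,T}-\psi^-_{u,T}|^2d\theta\lesssim q^{-\mu k}.$$

**Proof** Let $\nu$ be that law, and let $\nu_T$ put mass $q^{-k}$ at $X(h(uwv))$ for each $w\in T$. The characteristic function of $c\cdot y$ is $e^{-\xi^2|y|^2/2}\lesssim|\xi|^{-s}|y|^{-s}$. By (6) and stability, the Fourier transforms satisfy

$$\mathbb E_c|\hat\nu_T(\xi)|^2\lesssim q^{-k}+k^2|\xi|^{-s},\qquad
|\hat\nu_{\Sigma^k}(\xi)-\hat\nu(\xi)|\lesssim(1+|c|)|\xi|a^k.$$

Fix $s'\in(1,s)$. Taking $k$ to be a large multiple of $\log|\xi|$ gives $\mathbb E_c|\hat\nu(\xi)|^2\lesssim(1+|\xi|)^{-s'}$. So $\nu$ almost surely has an $L^2$ density, which equals $\varphi_{i,v}$ almost everywhere by Lebesgue differentiation.

The function $\psi^\pm_{u,T}$ is the convolution of $\nu_T$ with the uniform density $\phi^\pm$ on an interval of length $r_k$ with one endpoint at $0$. We have

$$|\hat\phi^\pm|\le1,\qquad|\hat\phi^\pm(\xi)-1|\le r_k|\xi|,\qquad\int|\hat\phi^\pm|^2=2\pi/r_k.$$

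Apply Plancherel's theorem to either integral in the statement, and split at $|\xi|=R=(a^k+r_k)^{-1/2}$. In expectation, the low frequencies contribute $O(R^3(a^k+r_k)^2)=O(1/R)$. The high frequencies contribute $O(q^{-k}/r_k+k^2R^{1-s'})$. Both bounds decay exponentially in $k$. □

**Proposition 4.5** *Let $V$ be a finite union of proper subspaces of $\mathbb R^d$. For almost every output layer such that $\mathcal S$ cuts $\mathcal L$, there are $i$ and $x\in\Omega$ such that: 1) $\varphi_{i,v}>0$ for every long suffix $v$ of $x$; 2) near $z(x)$, vectors at which $G_i$ has opposite signs are inequivalent; 3) the gradient of $y\mapsto G_i(Cy+\beta)$ at $h(x)$ is not in $V$.*

**Proof** For Borel $E\subseteq\Omega$, put

$$\Lambda_i(E)=\limsup_{t\to0}t^{-1}P\{x\in E:z(x)\text{ is }t\text{-ambiguous and }|G_i(z(x))|\le t\}.$$

This set function is finitely subadditive, and $\Lambda_i(\Omega v)\le2q^{-|v|}\varphi_{i,v}$. A $t$-ambiguous vector has gap at most $t$, so cutting implies $\Lambda_i(\Omega)>0$ for some $i$. We treat each $i$ in its own parametrization.

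The vector $z^*(x)=z(x)-G_i(z(x))e_i$ lies on $\{G_i=0\}$ and does not depend on $(c,\theta)$. Let $Z$ be the set of $x$ such that $\nabla X(h(x))\in V$, or $G_{i'}(z^*(x))=0$ for some $i'\ne i$. It is closed and does not depend on $\theta$.

For fixed $x$, the first condition confines $c$ to a null set. The second confines $\beta_0$ to a null set, because $\{G_i=G_{i'}=0\}$ is the logarithmic image of part of a subspace of codimension two. Hence $P(Z)=0$ for almost every base and $c$.

Let $Z_n$ be the union of the cylinders $\Omega v$, $|v|=n$, that meet $Z$. By Prop. 4.4, $\int\Lambda_i(Z_n)\,d\theta\le2P(Z_n)\to0$. By Fatou's lemma, $\liminf_n\Lambda_i(Z_n)=0$ for almost every $\theta$. If $\Lambda_i(\Omega)>0$, then $\Lambda_i(\Omega\setminus Z_n)>0$ for some $n$. Subadditivity yields nested cylinders of positive $\Lambda_i$ that shrink to a point $x\notin Z$. This proves 1) and 3).

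By continuity, $G_i(z(x))=0$ and $z(x)$ is $t$-ambiguous for all $t>0$. Since $z(x)=z^*(x)$ and $x\notin Z$, no other $G_{i'}$ vanishes there. Only two sign patterns of positive gap occur nearby, and they must be inequivalent. □

### 4.3. State-space networks

**Proposition 4.6** *Let $(M,m)$ be admissible with $qa>1$. For almost every $(b,C,\beta)$ such that $\mathcal S$ cuts $\mathcal L$, the congruence $\equiv_{\mathcal S}$ is equality and $N(\varepsilon)\ge\varepsilon^{-\gamma+o(1)}$.*

**Proof** Fix $v_0\in\Sigma^m$ and a rational $\eta>0$ with $q^{1-2\eta}a>1$. Put $\ell=\lceil\gamma k\rceil$ and $Y_k=\Sigma^\ell v_0$. Call $u,u'$ *$k$-close* if

$$|M^k(h(u)-h(u'))|\le q^{-(1-2\eta)k}.$$

*Few pairs are close.* By (5), a fixed pair of distinct strings ending in $v_0$ is $k$-close with probability $O((q^{1-2\eta}a)^{-k})$. By (5) and (4), the expected fraction of $k$-close pairs in $Y_k^2$ is

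$$\lesssim q^{-\ell}+q^{2d\eta k}\sum_{n<\ell}q^{-n}\prod_{j\le d'}\min\big(1,q^{-k}|\alpha_j|^{-k-n}\big)\lesssim kq^{-(\gamma-2d\eta)k}.$$

So, for almost every $b$, each such fixed pair is $k$-close for only finitely many $k$, and the fraction is eventually at most $q^{-(\gamma-3d\eta)k}$. Fix such a $b$ for which the network has finite energy.

*Most strings are good.* Given $i$ and $v$, call $u$ *$k$-good* if $\psi^+_{u,\Sigma^l}$ and $\psi^-_{u,\Sigma^l}$ are both positive for all $k\le l<k+d$. By Prop. 4.4,

$$\mathbb E_c\int\varphi_{i,v}^2\,\mathbb 1[u\text{ is not }k\text{-good}]\,d\theta\lesssim q^{-\mu k}$$

uniformly in $u$. This is summable in $k$. So, for almost every output layer with $\varphi_{i,v}>0$, each fixed string is $k$-good for all large $k$, and the fraction of $k$-good strings in $Y_k$ tends to one. This holds simultaneously for the countably many $(i,v)$.

*Confused pairs with a good member are close.* Let $V$ consist of the real vectors orthogonal to some eigenvector of $M$. Take $i,x$ from Prop. 4.5, and let $\mathbf n$ be the gradient in its part 3). The eigenvalues are distinct, so Vandermonde's determinant shows that the forms $y\mapsto\mathbf n\cdot M^jy$, $0\le j<d$, are independent. Hence, for some $\varrho>0$,

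$$\max_{0\le j<d}|\mathbf n\cdot M^jy|\ge\varrho|y|\qquad\text{for all }y.$$

Choose $\zeta>0$ with $\zeta|M^jy|\le\varrho|y|/2$ for these $j$. Choose a ball around $h(x)$ on which the gradient is within $\zeta$ of $\mathbf n$ and part 2) applies. Let $v$ be a suffix of $x$ so long that every $h(uv)$ is in this ball.

Suppose that $u,u'$ end in $v_0$ and are $k$-confused, and that $u$ is $k$-good. Put $y=M^{k+|v|}(h(u')-h(u))$. For each $j<d$, there are $w^\pm\in\Sigma^{k+j}$ with

$$0<\pm G_i(z(uw^\pm v))<r_k.$$

Confusion forces $\pm G_i(z(u'w^\pm v))\ge0$. By (3), the two hidden vectors differ by $M^jy$ for either sign. The mean value theorem gives

$$\mathbf n\cdot M^jy\ge-r_k-\zeta|M^jy|,\qquad\mathbf n\cdot M^jy\le r_k+\zeta|M^jy|.$$

Thus $\varrho|y|\le r_k+\varrho|y|/2$, so $|y|\le2r_k/\varrho$. As $M$ is invertible and $v$ is fixed, $u$ and $u'$ are $k$-close once $k$ is large.

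*Conclusion.* If $u\equiv_{\mathcal S}u'$, then $uv_0$ and $u'v_0$ are $k$-confused for every $k$, and hence $k$-close for all large $k$. So $u=u'$. Next, apply Prop. 4.1 to the $k$-good strings of $Y_k$. It gives

$$N(q^{-(1+\eta)k})\gtrsim q^{(\gamma-3d\eta)k}$$

for all large $k$. Use the monotonicity of $N$ and let $\eta\to0$. □

With Sec. 3, this proves parts 1 and 2 of Theorem 2.1.

### 4.4. Nonlinear networks

Without (3), the difference of two hidden vectors depends on the continuation. We group continuations according to its direction.

**Proposition 4.7** *Part 2 of Theorem 2.2 holds.*

**Proof** Fix $i$, $v$, and $\eta>0$ with $q^{1-2\eta}\omega>1$, so that $r_k\le q^{-\eta k}\omega^k$. Restrict $(c,\theta)$ to an arbitrary bounded set. Put $\zeta=q^{-\vartheta k}$, where $\vartheta>0$ is so small that

$$\vartheta\le\eta/2,\qquad a\le q^{-\vartheta},\qquad(4d+1)\vartheta\le\mu.$$

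Let $u\ne u'$ have length at most $\vartheta k$. For $w\in\Sigma^k$, put $y_w=h(uwv)$ and $y'_w=h(u'wv)$. Persistence and stability give $\zeta\omega^k\lesssim|y'_w-y_w|\lesssim\zeta$.

Partition $\Sigma^k$, independently of $(c,\theta)$, into $O(\zeta^{-2d})$ groups $T$ within which both $y_w$ and the unit direction of $y'_w-y_w$ vary by at most $\zeta$. For one $w\in T$, let $s_T$ be the derivative of $X$ at $y_w$ in that direction. It is Gaussian with variance one. Call $T$ *steep* if $|s_T|>\sqrt\zeta$. This fails with probability $O(\sqrt\zeta)$.

For $w$ in a steep group and large $k$, the difference

$$X(y'_w)-X(y_w)=(s_T+O(\zeta))\,|y'_w-y_w|$$

has the sign of $s_T$ and magnitude greater than $r_k$. Put

$$\Psi=\sum_{T\text{ steep}}\psi_{u,T}^{-\operatorname{sign}s_T}.$$

If $\Psi>0$, then some $w\in\Sigma^k$ gives $G_i(z(uwv))$ and $G_i(z(u'wv))$ opposite signs. Call a pair with such a $w$ *$k$-split*. We have

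$$|\Psi-\varphi_{i,v}|\le|\psi^+_{u,\Sigma^k}-\varphi_{i,v}|+\sum_T|\psi^+_{u,T}-\psi^-_{u,T}|+\sum_{T\text{ not steep}}\psi^+_{u,T}.$$

Since $\int_{\mathbb R}\psi^+_{u,T}\,d\theta=|T|q^{-k}$, Prop. 4.4 and Cauchy–Schwarz give, on our bounded set,

$$\mathbb E_c\int\varphi_{i,v}\,\mathbb 1[u,u'\text{ are not }k\text{-split}]\,d\theta\lesssim\zeta^{-2d}q^{-\mu k/2}+\sqrt\zeta\lesssim q^{-\vartheta k/2}.$$

This remains summable after multiplication by $q^{\vartheta k/3}$. So, for almost every layer with $\varphi_{i,v}>0$, each fixed pair of distinct strings is eventually $k$-split. Moreover, the fraction of pairs from $\Sigma^{\lfloor\vartheta k\rfloor}$ that are not $k$-split is $O(q^{-\vartheta k/3})$.

Take $i,x$ from Prop. 4.5 and a long suffix $v$ of $x$. Then $k$-split pairs are not $k$-confused. Hence $\equiv_{\mathcal S}$ is equality, and Prop. 4.1 gives $N(q^{-2k})\gtrsim q^{\vartheta k/3}$. □

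### 4.5. Regularity and termination

**Proposition 4.8** *Part 3 and the last sentence of Theorem 2.1 hold.*

**Proof** Call an open set $O$ of logits an *$i$-chart* if every $G_{i'}$, $i'\ne i$, has constant nonzero sign on it, and the two signs of $G_i$ give inequivalent vectors. If $z(\Omega v)\subset O$ and $\varphi_{i,v}>0$, then $\mathcal S$ cuts $\mathcal L$. Indeed, if $|G_i(z(xv))|\le t$ and $t$ is small, the vectors $z(xv)\pm2te_i$ have positive gap and are inequivalent.

*Positive measure.* A generic segment between two inequivalent distributions of positive gap crosses the hyperplanes $L_i=0$ one at a time. So some $z_0$ with $G_i(z_0)=0$ lies in an $i$-chart $O$. Choose a long $v$ and an open set of bases for which $C_0h(\Omega v)+\beta_0$ is very close to $z_0$. For $|c|\le1$, every $\theta$ with $\varphi_{i,v}>0$ lies in $X(h(\Omega v))$, and hence gives $z(\Omega v)\subset O$. By Props. 4.3 and 4.4, these parameters have positive measure.

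*Part 3.* Now the $G_i$ are the linear functions $z_\sigma-z_{\sigma'}$. Let $W$ be the set of vectors that are $t$-ambiguous for all $t>0$. It is the union of the closed facets of this hyperplane arrangement that separate inequivalent chambers. If $z(\Omega)$ misses $W$, then by compactness and positivity of the gaps, a suffix of bounded length determines the class of $\mathcal L(u)$. So $\mathcal L$ is $\mathcal S$-regular. It remains to show that $\mathcal S$ cuts $\mathcal L$ for almost every $\beta$ such that $z(\Omega)$ meets $W$.

Write $G_i(Cy)=\mathbf n_i\cdot y$. For almost every $C$, no $\mathbf n_i$ is orthogonal to an eigenvector of $M$. Let $v\in\Sigma^{m+k}$ begin with $v_0\in\Sigma^m$. By (3), the law of $\mathbf n_i\cdot h(xv)$ is a translate of the law $\nu$ of $\mathbf n_i\cdot M^kh(xv_0)$. One of the indices supplied by Prop. 4.2 has $|\alpha_j|=a$. Conditioning as in that proof gives

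$$\mathbb E_b\,(\nu\times\nu)\{|y-y'|\le t\}\lesssim\sum_nq^{-n}ta^{-k-n}\lesssim ta^{-k}.$$

Thus the convolution of $\nu$ with the uniform density on $[0,t]$ has expected squared $L^2$ norm $O(a^{-k})$. By Fatou's lemma as $t\to0$, $\nu$ has a density with the same bound. Apply Fatou's lemma again, in $k$, to the sum over the finitely many $(i,v_0)$. For almost every $b$, along infinitely many $k$, all these densities have squared norm $O(a^{-k})$. By Cauchy–Schwarz, each is then positive on a set of measure $\gtrsim a^k$.

Suppose now that $z(x)$ lies in a facet of $W$ contained in $\{G_i=0\}$, and fix $z_1$ in the relative interior of that facet. For $k$ as above, let $v$ be the suffix of $x$ of length $m+k$. The set $z(\Omega v)$ has Euclidean diameter at most $K'a^k$ for a constant $K'$. Put

$$\beta_1=\beta+Ra^k(z_1-z(x)).$$

If the constant $R$ is large, then for large $k$ every bias within Euclidean distance $3K'a^k$ of $\beta_1$ places $z(\Omega v)$ in an $i$-chart. The value $\varphi_{i,v}$ depends only on the component of the bias normal to the facet. It is positive on a set of such components of measure $\gtrsim a^k$, all within $K'a^k$ of that of $\beta_1$.

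Cutting biases therefore fill a fixed fraction of arbitrarily small balls around $\beta$. So $\beta$ is not a density point of the non-cutting biases, and Lebesgue's density theorem finishes the proof. □

Both theorems are now proved. They have the following consequence for the existing learner.

**Corollary 4.1 (Non-termination)** *In case 2 of Theorem 2.1, suppose that $\gamma>1$. Run the tree-based algorithm of Mayr et al. (2023) with $\mathcal D=\mathcal U$ and no resource bounds. For small $\varepsilon$, it runs forever with probability at least $1-e^{-c_0/\varepsilon}$, where $c_0>0$ does not depend on $\varepsilon$.*

**Proof** Each counterexample adds one inner node to the tree, sifting adds only leaves, and each inner node has at most $3^J$ children. So the $n$-th hypothesis has $O(n)$ states. Fix $\gamma'\in(1,\gamma)$. By Theorem 2.1, its error is $\gtrsim n^{-1/\gamma'}$. It is tested on at least $n\ln2/\varepsilon$ fresh samples, so it is accepted with probability at most $\exp(-c_1n^{1-1/\gamma'}/\varepsilon)$ for some $c_1>0$. Sum over $n$. □

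The test sample grows faster than any PDFA of that size can become accurate. On almost all of the same targets, Algorithm 1 terminates and attains the optimal exponent.

## 5. Related Work

Mayr et al. (2023) and Carrasco et al. (2024) prove that congruence-based learning terminates on $\mathcal S$-regular targets, but do not determine which networks are $\mathcal S$-regular. Our skeleton uses a tolerance, as do Weiss et al. (2019), with the difference that it tightens with the length of the suffix. The longest-suffix transitions of *refine* follow Aho and Corasick (1975).

Rabin (1963) proved that isolated cut-points of probabilistic automata give regular languages, and that other cut-points need not. Pollack (1991) suggested that the complexity of a recurrent recognizer depends on how its threshold cuts an attractor. Kolen (1993) warned that extracted automata can be artifacts of discretization. Hammer and Tiňo (2003) approximate contractive networks by finite-memory machines, and Tiňo and Hammer (2003) bound the fractal dimensions of their states.

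For hidden Markov models, Marzen and Crutchfield (2017) bound the number of predictive features through the box dimension. Feng and Meng (2026) give state bounds for deterministic-state generators under a Kullback–Leibler criterion. These works measure numerical closeness. Lower bounds of that kind do not apply to an automaton that only has to output the right class and can be tailored to the boundary. We know of no earlier exact exponent for that task. The margin density in our definition of cutting is studied empirically on large models by Felicio (2026).

Several tools come from fractal geometry. Averaging over embeddings is the method of Falconer (1988) and Solomyak (1998), and Prop. 4.4 is a discretized form of the Fourier argument of Kaufman (1968). The closest results on near-ties are the Khintchine-type theorems of Baker (2019) for overlapping iterated function systems. They give close approximations infinitely often, whereas we need them on both sides of a boundary, at every large length, and for most prefixes at once. The period argument in Prop. 4.2 is due to Robson (1989). Zeros of power series with bounded coefficients are studied by Beaucoup et al. (1998).

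## 6. Conclusions

This work related the size of extracted automata to the dynamics of the network. For almost every admissible state-space model with $qa\ne1$, the $\mathit{top}_r$ and $\mathit{rank}_r$ congruences either have finitely many classes or merge nothing. Every polyhedral equivalence that cuts the model has the same state exponent, so coarsening $\mathcal S$ saves at most a factor $\varepsilon^{-o(1)}$ for as long as it still cuts. That exponent is attained with black-box queries.

Some limits remain. For nonlinear networks, our upper and lower exponents do not match. For quantization, we have not proved that almost every model that is not cut is regular. The lower bounds concern $\mathcal U$, and not the finitely supported bootstrap distributions used in the experiments of Mayr et al. (2023). They also assume generic real weights, since in finite precision a recurrent network is itself a very large PDFA. A natural next step is the exact exponent for gated networks, whose contraction rates depend on the input.
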